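\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptionL}{Assumption L}
\newtheorem*{regev}{Regev's theorem}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kS}{\kappa_{\mathrm{Sh}}}
\newcommand{\kB}{\kappa_{\mathrm{Bz}}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Computing Shapley Values with Random Weights:\\
A Sharp Accuracy Threshold under a Lattice Assumption}
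\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley values of weighted voting games are \#P-hard to compute in the worst
case. We ask how accurately they can be computed in a typical game, in which $n$
weights are drawn i.i.d.\ from an exponentially decaying density of bounded
variation, and the quota is a fixed fraction of the total weight or of its
expectation.

We find an exponent $\kappa>0$, given by an explicit max--min formula, with the
following two properties. For $c<\kappa$, a deterministic polynomial-time
algorithm computes all Shapley values to within $e^{-cn}$, except with
exponentially small probability. For $c>\kappa$, polynomial-size circuits compute
the value of the agent of any prescribed rank to within $e^{-cn}$ with
probability only $o(1)$, assuming that the unique shortest vector problem with
polynomial gaps is hard in the worst case for such circuits. Under the same
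assumption, exact computation therefore fails on almost all games. The results
also hold for the Banzhaf index, whose critical accuracy at the majority quota is
$(2/\pi)^n$ for every such density.
\end{abstract}

\section{Introduction} \label{sec:intro}
In a weighted voting game every agent holds a weight, and a coalition wins when
its total weight reaches a quota. Parliaments, international councils and
shareholder meetings all decide in this way. The influence of an agent need not
be proportional to its weight, and it is usually measured by the Shapley value
\citep{ss54} or by the Banzhaf index \citep{banzhaf}.

Both indices are hard to compute, and both can react erratically to a small
change in the quota. The games that show this are carefully constructed.
\citet{fos} therefore proposed to study games whose weights are independent
samples from a fixed distribution. Using renewal theory, they determined the
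\emph{expected} Shapley values of the heaviest and the lightest agent up to an
error of $e^{-\Omega(n^{1/4})}$. Their formulas suggest that random games are far
simpler than arbitrary ones. This leads to the following question:
\emph{Given a game with random weights, how accurately can an efficient algorithm
compute its Shapley values?}

We answer this question under a standard worst-case assumption on lattice
problems. The answer covers every exponentially decaying density of bounded
variation and every fixed relative quota. There is an explicit exponent $\kappa$
such that the best probability of achieving error $e^{-cn}$ in polynomial time
drops from $1-e^{-\Omega(n)}$ to $o(1)$ as $c$ crosses $\kappa$. The algorithm is
unconditional, and only the hardness uses the assumption. Thus linearly many
digits of a typical Shapley value are easy to find, and the exact value is out of
reach on almost every game. This holds for the agent of any prescribed rank,
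including the heaviest and the lightest.

One phenomenon accounts for both sides. As a function of the quota, a Shapley
value is the sum of a smooth part, which we compute, and a rapidly oscillating
part. The latter is dominated by a few exponentially large frequencies $\xi$ at
which the phases $\xi w_j$ of the weights happen to be biased modulo $2\pi$. We
call these frequencies \emph{resonances}. Their strength determines $\kappa$, and
an algorithm that could predict their effect could be used to find short vectors
in lattices.

\paragraph{Structure of the paper} Section~\ref{sec:related} reviews earlier
work, and Section~\ref{sec:defs} gives the definitions and the hardness
assumption. The main result, Theorem~\ref{thm:main}, appears in
Section~\ref{sec:main}. In Section~\ref{sec:exponent} we study its exponent and
apply it to the majority quota. Section~\ref{sec:proof} proves the theorem from
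three propositions, which are established in
Sections~\ref{sec:structure}--\ref{sec:reduction}. Section~\ref{sec:conclusions}
lists open questions.

\section{Related Work} \label{sec:related}
Our two random models are those of \citet{fos}, and our class of distributions
contains theirs. We also follow them in inverting a Laplace transform in the
quota and then moving the line of integration. They apply this to an expectation,
whereas we apply it to a single game. Expected power under random weights is also
studied by \citet{jt14} and by \citet{boratyn}. For individual games,
\citet{neyman} shows that the Shapley values approach the relative weights in
$\ell_1$ when all relative weights are small and the quota is not extreme. These
works do not address the complexity of computing the values.

Worst-case hardness of the two indices is due to \citet{pk90}, \citet{dp94} and
\citet{mm01}. Sampling approximates them in time polynomial in the inverse of the
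error \citep{bachrach}. The same kind of dependence appears in approximation
schemes for the closely related problem of counting knapsack solutions
\citep{dyer,fengjin,cmmz}. In polynomial time these methods guarantee only
logarithmically many significant digits. We know of no earlier average-case
hardness result for either index with i.i.d.\ weights. The classical method for
counting problems, polynomial interpolation \citep{lipton}, does not apply
directly, because the indices are piecewise constant functions of the weights.

Our reduction starts from the theorem of \citet{regev} on wavy distributions. Two
devices in Section~\ref{sec:reduction}, guessing the period approximately and
shifting each sample by a random fraction of it, come from the analysis of his
hash function. Shaping periodic samples by rejection is used by \citet{clwe}. The
closest hardness result is that of \citet{vv25}, who derive average-case hardness
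of number partitioning from subexponential hardness of lattice problems. Theirs
is a search problem, and the hardness concerns finding a well-balanced coalition.
Ours is a counting problem, and the hard object turns out to be a frequency.
Finally, Lemma~\ref{lem:anti} is a qualitative relative of the theorem that
bounded independence fools halfspaces \citep{dgjsv}.

\section{Definitions} \label{sec:defs}
\paragraph{General notation} We write $[n]=\{1,\ldots,n\}$,
$w(S)=\sum_{j\in S}w_j$ and $\T=\R/2\pi\Z$. The letter $\Theta$ denotes a uniform
point of $\T$ or of a power of $\T$, independent of everything else. An event
holds \emph{with high probability} (whp) if its probability is $1-o(1)$. The
constant $C$ may change from line to line. It may depend on any fixed parameter,
but not on $n$.

\paragraph{Weighted voting games} In a game with $n$ agents and quota $Q$, let
\begin{equation} \label{eq:index}
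 \varphi_i(Q)=\sum_{S\not\ni i}p_{|S|}\,\one[Q-w_i\le w(S)<Q],\qquad
 p_k=\int t^k(1-t)^{n-1-k}\,\mu(dt).
\end{equation}
This is the \emph{Shapley value} when $\mu$ is Lebesgue measure on $[0,1]$
\citep{owen}, and the (absolute) \emph{Banzhaf index} when $\mu$ is the unit mass
at $1/2$.

\paragraph{Random weights} A positive random variable $X$ is \emph{admissible} if
it has a density $f$ of bounded variation with $f(y)\le Ce^{-\lambda y}$ for some
$\lambda>0$. Uniform and exponential distributions are examples. We draw $n$
independent copies of $X$ and sort them, so that agent $i$ is the agent of
\emph{rank} $i$. Fix $q\in(0,1)$. The quota is $Q=qn\Ex X$ in the \emph{natural
model}, and $Q=q\sum_jw_j$ in the \emph{normalized model}. In both models an
algorithm receives $Q$ and the unscaled weights.

\paragraph{Computation} Real inputs are given by their binary expansions, of
which an efficient algorithm reads polynomially many bits. Our lower bounds hold
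for circuits of polynomial size, and hence for randomized polynomial-time
algorithms. As in \citet{regev}, we describe reductions in real arithmetic. The
random numbers that we feed to circuits have densities at most $e^{O(n)}$, so
working with polynomially many bits changes probabilities by exponentially small
amounts.

In the problem $g$-uSVP we are given a basis of a $d$-dimensional lattice whose
shortest nonzero vector is shorter, by a factor $g$, than all lattice vectors not
parallel to it. The task is to find that vector.

\begin{assumptionL}
For every constant $b$, no non-uniform polynomial-time algorithm solves
$d^b$-uSVP in the worst case for infinitely many dimensions $d$.
\end{assumptionL}

This is a standard assumption in lattice cryptography. It is equivalent to the
corresponding assumption on approximating the length of the shortest vector
within polynomial factors \citep{lm09}. We use it only through the following
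result. For $h\in\mathbb N$ and $\beta>0$, the \emph{wavy distribution}
$T_{h,\beta}$ on $[0,1)$ has density
$\sum_{k\in\Z}\beta^{-1/2}e^{-\pi(hx-k)^2/\beta}$.

\begin{regev}[\citealp{regev}; Theorem 4.1 of the arXiv version]
There is a constant $c_0$ such that the following holds whenever
$4\sqrt d\le g\le d^{O(1)}$. The problem $g$-uSVP in dimension $d$ reduces in
randomized polynomial time to the task of distinguishing, from samples and with
advantage $d^{-O(1)}$, the uniform distribution on $[0,1)$ from each of the
distributions $T_{h,\beta}$ with $h\le2^{c_0d^2}$ and $d/g^2\le\beta<4d/g^2$.
\end{regev}

\section{Main result and applications} \label{sec:main}
For $a,b>0$, $t\in(0,1)$ and $\sigma\in\R$, let
\[
 M(a,b)=\Ex|a+be^{\ii\Theta}|,\qquad
 \Psi(t,\sigma)=\sigma q\,\Ex X+\Ex\log M(1-t,\,te^{-\sigma X}).
\]
The exponents of the Shapley value and of the Banzhaf index are
\begin{equation} \label{eq:kappa}
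 \kS=-\sup_{0<t<1}\ \inf_{\sigma\in\R}\Psi(t,\sigma),\qquad
 \kB=-\inf_{\sigma\in\R}\Psi(\tfrac12,\sigma).
\end{equation}
Both are positive and finite (Lemma~\ref{lem:kappa}). We write $\kappa$ for the
exponent of the index under discussion.

\begin{theorem} \label{thm:main}
Let $X$ be admissible and let $q\in(0,1)$. The following statements hold for the
Shapley value and for the Banzhaf index, in the natural model and in the
normalized model.
\begin{itemize}
\item[(a)] There is a deterministic polynomial-time algorithm, independent of $X$
and $q$, such that for every $c<\kappa$, with probability $1-e^{-\Omega(n)}$ it
computes all of $\varphi_1(Q),\ldots,\varphi_n(Q)$ to within $e^{-cn}$.
\item[(b)] Suppose that Assumption~L holds. For every $c>\kappa$, every sequence
of ranks $i=i(n)\in[n]$, and every family of polynomial-size circuits
$\mathcal C_n$,
\[
 \lim_{n\to\infty}\Pr\bigl[\,|\mathcal C_n(w_1,\ldots,w_n,Q)-\varphi_i(Q)|\le e^{-cn}\,\bigr]=0.
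\]
\end{itemize}
\end{theorem}

An exact answer is within $e^{-cn}$ for every $c$, so we obtain the following.

\begin{corollary} \label{cor:exact}
In the setting of Theorem~\ref{thm:main} and under Assumption~L, every
polynomial-time algorithm for the exact Shapley value or Banzhaf index of the
heaviest agent is wrong with probability $1-o(1)$. The same holds for the
lightest agent and for every other prescribed rank.
\end{corollary}

Here is the idea behind~\eqref{eq:kappa}. The Laplace transform of a Shapley
value is essentially an average over $t$ of the products
$\prod_j(1-t+te^{-sw_j})$. When $s=\sigma+\ii\xi$ and $\xi$ is large, the phases
$\xi w_j$ are nearly uniform, and the $j$th factor has mean modulus
$M(1-t,te^{-\sigma w_j})$. We may choose the best line of integration $\sigma$
for each $t$, and we must account for the worst $t$. This bounds the contribution
of the high frequencies, and gives part~(a). For part~(b) we show that resonances
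attain the bound up to polynomial factors. We then show that any bounded number
of them still look independent after conditioning on the output of an efficient
algorithm. Their sum is therefore unlikely to be where the algorithm says it is.

\section{The Exponent and the Majority Quota} \label{sec:exponent}
We begin with the properties of $M$.

\begin{lemma} \label{lem:M}
The function $M$ is homogeneous of degree one and continuously differentiable,
and
\[ \max\{a,\,b,\,\tfrac2\pi(a+b)\}\le M(a,b)<a+b. \]
If $\psi=(a+be^{-\ii\Theta})/|a+be^{\ii\Theta}|$, then $\partial_aM=\Ex\psi>0$
and $\partial_bM=\Ex[\psi e^{\ii\Theta}]>0$.
\end{lemma}
\begin{proof}
We have $|a+be^{\ii\theta}|\ge(a+b)|\cos(\theta/2)|$, which gives the bound
$\frac2\pi(a+b)$. The strict triangle inequality gives $\max(a,b)<M<a+b$.
Differentiating under the expectation gives the real parts of the stated
derivatives, and the imaginary parts vanish by symmetry. Since $M$ is convex in
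$a$ and $M(a,b)>b=M(0,b)$, we have $\partial_aM>0$, and likewise
$\partial_bM>0$.
\end{proof}

Define $\sigma_1$ by $\sigma_1\min(q,1-q)\Ex X=5$, and choose
$0<t_0<\min(q,1-q)$ so that $\Ex\log(1+t_0e^{\sigma_1X})\le1$. Let
$\cT=[t_0,1-t_0]$ for the Shapley value and $\cT=\{1/2\}$ for the Banzhaf index.
We record that
\begin{equation} \label{eq:ends}
\begin{aligned}
 1-t+te^{\sigma_1y}&\le1+t_0e^{\sigma_1y}&&(t\le t_0),\\
 1-t+te^{-\sigma_1y}&\le e^{-\sigma_1y}(1+t_0e^{\sigma_1y})&&(t\ge1-t_0).
\end{aligned}
\end{equation}

\begin{lemma} \label{lem:kappa}
We have $\kappa=-\max_{t\in\cT}\min_\sigma\Psi(t,\sigma)\in(0,\infty)$, and
$\kS\le\log(\pi/2)$.
\end{lemma}
\begin{proof}
Since $M(a,b)\ge\max(a,b)$,
\begin{equation} \label{eq:coercive}
 \Psi(t,\sigma)\ge\max\{\sigma q\Ex X+\log(1-t),\ -\sigma(1-q)\Ex X+\log t\}.
\end{equation}
So for $t\in\cT$ the infimum over $\sigma$ is attained in a fixed bounded
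interval. It is continuous in $t$, and at most $\Psi(t,0)<0$. By
Lemma~\ref{lem:M} and concavity of the logarithm,
\begin{equation} \label{eq:jensen}
 \Psi(q,\sigma)\ge\log\tfrac2\pi+\sigma q\Ex X+\Ex\log(1-q+qe^{-\sigma X})\ge\log\tfrac2\pi.
\end{equation}
Finally, \eqref{eq:ends} gives $\inf_\sigma\Psi(t,\sigma)\le-4$ for
$t\notin[t_0,1-t_0]$, so these $t$ do not affect $\kS$.
\end{proof}

At the majority quota the Banzhaf exponent does not depend on the distribution,
and the Shapley exponent is strictly smaller.

\begin{theorem} \label{thm:majority}
If $X$ is admissible and $q=1/2$, then $\kS<\kB=\log(\pi/2)$.
\end{theorem}
\begin{proof}
The value of $\kB$ follows from~\eqref{eq:jensen} and
$M(\frac12,\frac12)=2/\pi$. Now write $t=e^a/(1+e^a)$. By homogeneity,
\[
 \Psi(t,\sigma)=-\log(2\cosh\tfrac a2)+\Ex\,g(a-\sigma X),\qquad
 g(x)=\log\Bigl(2\,\Ex\sqrt{\cos^2\tfrac\Theta2+\sinh^2\tfrac x2}\Bigr).
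\]
The function $g$ increases with $|x|$, and $g(0)=\log(4/\pi)$. Since
$1/|\cos(\theta/2)|$ is not integrable, $(g(x)-g(0))/x^2\to\infty$ as $x\to0$.
Since $\log X$ has no atoms, there is $c'>0$ with $\Pr[|1-sX|\ge c']\ge1/2$ for
all real $s$. Hence for small $a\ne0$,
\[
 \inf_\sigma\Psi(t,\sigma)\ge\log\tfrac2\pi-\tfrac{a^2}8+\tfrac12\bigl(g(c'a)-g(0)\bigr)>\log\tfrac2\pi. \qedhere
\]
\end{proof}

\section{Proving Theorem~\ref{thm:main}} \label{sec:proof}
For convenience the game now has $n+1$ agents, and the weights are unsorted.
Agent $0$, the \emph{probe}, has weight $u$. The other weights form the vector
$w=(w_1,\ldots,w_n)$, with sum $W$. The quota is $Q=Q_0+q_0u$, where
$(Q_0,q_0)$ equals $(q(n+1)\Ex X,0)$ in the natural model and $(qW,q)$ in the
normalized model.

We study the index of a \emph{target} agent $*\in[n]$. Splitting the coalitions
in~\eqref{eq:index} according to whether they contain the probe gives
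$\varphi_*(x)=G_0(x)+G_1(x-u)$, where
\[
 G_\nu(x)=\sum_{S\subseteq[n]\setminus\{*\}}p_{|S|+\nu}\bigl(\one[w(S)<x]-\one[w(S)+w_*<x]\bigr).
\]
The functions $G_\nu$ do not depend on $u$. They satisfy
$\int e^{-sx}\,dG_\nu(x)=\int P_{\nu,t}(s)\,\mu(dt)$, where
\[
 P_{\nu,t}(s)=t^\nu(1-t)^{1-\nu}(1-e^{-sw_*})\prod_{j\ne*}(1-t+te^{-sw_j}).
\]

\subsection{The algorithm}
Let $\cS$ and $\cS_0$ denote convolution with centered Gaussians of variances
$2n^{-8}$ and $2n^{-2n}$, respectively. The algorithm blurs the quota and
extrapolates back to zero blur, in the manner of Richardson extrapolation. It
outputs $\tilde\varphi_*(Q)$, where
\[
 \tilde\varphi_*=\varphi_*-(I-\cS)^n\varphi_*=\sum_{m=1}^n(-1)^{m+1}\binom nm\cS^m\varphi_*.
\]

\begin{lemma} \label{lem:compute}
If the weights and the quota are at most $n^2$, then $\tilde\varphi_*(Q)$ can be
computed to within $e^{-n^2}$ in deterministic polynomial time.
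\end{lemma}
\begin{proof}
The function $\varphi_*$ is a combination of unit steps, located within $2n^3$ of
$Q$, whose coefficients have total absolute value $2$. Replace each step by the
square wave of period $8n^3$ that agrees with it within distance $4n^3$ of the
jump. Expand the wave in a Fourier series. The operator $\cS^m$ multiplies the
term of frequency $\omega$ by $e^{-m\omega^2/n^8}$. Keep the $O(n^8)$ terms with
$|\omega|\le2n^5$. These changes affect $\cS^m\varphi_*(Q)$ by $O(e^{-3n^2})$.
Each remaining term requires the sum $\sum_Sp_{|S|}e^{-\ii\omega w(S)}$, which is
a linear combination of the coefficients of the polynomial
$\prod_j(1+ze^{-\ii\omega w_j})$ in $z$. Arithmetic with $O(n^2)$ bits suffices.
\end{proof}

On larger inputs the algorithm outputs $0$. To analyze it, let
$\cF=(I-\cS)^n\cS_0$ and $D_\nu=\cF G_\nu$, and define the \emph{residual}
\begin{equation} \label{eq:residual}
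 \cR(u)=D_0(Q_0+q_0u)+D_1(Q_0-(1-q_0)u).
\end{equation}

\begin{lemma} \label{lem:residual}
With probability $1-O(e^{-n})$, every target satisfies
$|\varphi_*(Q)-\tilde\varphi_*(Q)-\cR(u)|\le n^{-n/2}$.
\end{lemma}
\begin{proof}
The difference is the value at $Q$ of $(I-\cS)^n\phi$, where
$\phi=(I-\cS_0)\varphi_*$. Since $\|\phi\|_1=O(n^{-n})$, we have
$\|\cS^m\phi\|_\infty=O(n^{4-n})$ for $m\ge1$. For each coalition $S$, the
variable $w(S)-Q$ has density at most $C$, with one exception: for the empty
coalition in the natural model it is the constant $-Q$. Hence
$\Ex|\phi(Q)|=O(n^{-n})$. Now apply Markov's inequality and a union bound.
\end{proof}

\subsection{Estimating the residual}
Call $\xi\in\R^r$ \emph{$H$-free} if $|a\cdot\xi|\ge H$ for all $a\in\Z^r$ with
$0<\|a\|_\infty\le H$.

\begin{lemma} \label{lem:equi}
Let $A,H\ge1$. Let $Y$ have a density of total variation at most $A$, and let
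$g\colon\R\times\T^r\to\mathbb C$ be $A$-Lipschitz and bounded by $A$. If $\xi$
is $H$-free, then
\[ \Ex\,g(Y,\xi Y)=\Ex\,g(Y,\Theta)+O_r(A^2H^{-1/(r+2)}). \]
\end{lemma}
\begin{proof}
Replace $g(y,\cdot)$ by its Fej\'er mean $\sum_ac_a(y)e^{\ii a\cdot\theta}$ of
degree $N=\lfloor H^{1/(r+1)}\rfloor$ in each variable. The error is
$O_r(A\log(2N)/N)$. Each $c_a$ is $A$-Lipschitz and bounded by $A$, so its
product with the density has variation $O(A^2)$. Integration by parts shows that
each of the $O_r(N^r)$ terms with $a\ne0$ has expectation $O(A^2/|a\cdot\xi|)$.
\end{proof}

The empirical version of $n\Psi$ is
\[ \Psi_w(t,\sigma)=\sigma Q_0+\sum_{j=1}^n\log M(1-t,te^{-\sigma w_j}). \]
Suppose that $W/n$ is close enough to $\Ex X$. By the argument
for~\eqref{eq:coercive}, there is a constant $\sigma_0\ge\sigma_1$ such that for
all $t\in\cT$, the minimizers of $\Psi(t,\cdot)$ and of $\Psi_w(t,\cdot)$ lie in
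$(-\sigma_0,\sigma_0)$. Let $\sigma_t$ be the smallest minimizer of
$\Psi_w(t,\cdot)$, and put
\[
 \cK=\cT\times[-\sigma_0,\sigma_0],\qquad
 \Lambda=\Lambda(w)=\max_{t\in\cT}e^{\Psi_w(t,\sigma_t)}.
\]
Fix a small $\eta>0$. We call $w$ \emph{typical} if
\[
 |W/n-\Ex X|\le\eta,\qquad \sup_\cK|\Psi_w/n-\Psi|\le\eta,\qquad
 \sum_j\log(1+t_0e^{\sigma_1w_j})\le2n.
\]
All summands here are $O(1+w_j)$, and $\Psi_w/n$ is $O(1)$-Lipschitz on $\cK$
when $W=O(n)$. Chernoff's bound on a finite net therefore shows that $w$ is
typical with probability $1-e^{-\Omega(n)}$. For typical $w$,
\begin{equation} \label{eq:Lambda}
 e^{-(\kappa+\eta)n}\le\Lambda\le e^{-(\kappa-\eta)n}.
\end{equation}
For the Shapley value we also set $\sigma_t=-\sigma_1$ for $t<t_0$, and
$\sigma_t=\sigma_1$ for $t>1-t_0$. By~\eqref{eq:ends} and $\kS\le\log(\pi/2)$, a
typical $w$ satisfies
\begin{equation} \label{eq:outside}
 e^{\sigma_tQ_0}(1+e^{-\sigma_tw_*})\prod_{j\ne*}(1-t+te^{-\sigma_tw_j})\le Ce^{-2n}\le Ce^{-n}\Lambda
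 \qquad(t\notin\cT).
\end{equation}
For the Banzhaf index, $\mu$ has no mass outside $\cT$.

For $\alpha=(t,\sigma)\in\cK$ define
\[
 \ell_\alpha(y,\theta)=\frac{|1-t+te^{-\sigma y}e^{\ii\theta}|}{M(1-t,te^{-\sigma y})}+\frac1n,\qquad
 L_\alpha(\xi)=\prod_{j=1}^n\ell_\alpha(w_j,\xi w_j).
\]
By Lemma~\ref{lem:M}, $|\cos(\theta/2)|+1/n\le\ell_\alpha\le2$ for $n\ge3$. The
mean of $\ell_\alpha$ over $\theta$ is $1+1/n$. Moreover, $\ell_\alpha$ is an
$O(1)$-Lipschitz function of $\theta$ and of $\log\frac t{1-t}-\sigma y$.
Consequently,
\begin{equation} \label{eq:lip}
 \text{for typical $w$, the function $\log L_\alpha(\xi)$ is $O(n^2)$-Lipschitz in $(\alpha,\xi)$.}
\end{equation}
Fix an $n^{-2}$-net $\cK'\subseteq\cK$ of size $O(n^4)$, and let
\[
 L(\xi)=\max_{\alpha\in\cK'}L_\alpha(\xi),\qquad
 z(\xi)=n\,e^{-\xi^2/n^{2n}}\,\frac{L(\xi)}\xi,\qquad Z=\int_{n^3}^\infty z(\xi)\,d\xi.
\]
For $\xi\ge n^3$, Lemma~\ref{lem:equi} gives $\Ex\ell_\alpha(X,\xi X)=1+O(1/n)$.
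Thus
\begin{equation} \label{eq:EZ}
 \Ex L(\xi)=O(n^4),\qquad \Ex Z=O(n^6\log n).
\end{equation}

\begin{lemma} \label{lem:envelope}
Let $w$ be typical. For every target and $\nu\in\{0,1\}$ there are coefficients
with $|A_\nu(t,\xi)|\le C\Lambda z(\xi)$ such that for all real $x$,
\[
 D_\nu(Q_0+x)=\Re\int_\cT\int_{n^3}^\infty A_\nu(t,\xi)\,e^{(\sigma_t+\ii\xi)x}\,d\xi\,\mu(dt)
 +O\bigl(e^{-n/2}\Lambda e^{\sigma_0|x|}\bigr).
\]
\end{lemma}
\begin{proof}
The operator $\cF$ multiplies $e^{sx}$ by
$F(s)=e^{s^2/n^{2n}}(1-e^{s^2/n^8})^n$. Laplace inversion of the smoothed steps
gives
\[
 D_\nu(Q_0+x)=\int\frac1{2\pi}\int_{-\infty}^\infty\frac{F(s)}s\,e^{sQ_0}P_{\nu,t}(s)\,e^{sx}\,d\xi\,\mu(dt),
 \qquad s=\sigma+\ii\xi,
\]
for any $\sigma>0$. The integrand is entire in $s$ and decays rapidly in vertical
strips. We may therefore take $\sigma=\sigma_t$ separately for each $t$.

For $|\sigma|\le\sigma_0$ we have $|e^{s^2/n^8}-e^{-\xi^2/n^8}|=O(n^{-4})$, and
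so $|F(s)|\le Ce^{-\xi^2/n^{2n}}$. If in addition $|\xi|\le n^3$, then
$|F(s)/s|\le C(4/n^2)^{n-1}$. Since $|e^{sQ_0}P_{\nu,t}(s)|\le e^{Cn}$, the range
$|\xi|\le n^3$ is absorbed by the error term. So are the values $t\notin\cT$,
by~\eqref{eq:outside} and the bound $\int|F(s)/s|\,d\xi=O(n\log n)$.

In the remaining range, pair $\xi$ with $-\xi$ and set
$A_\nu=F(s)e^{sQ_0}P_{\nu,t}(s)/(\pi s)$. Write $\alpha=(t,\sigma_t)$ and
$M_j=M(1-t,te^{-\sigma_tw_j})$. The factor of an agent $j\ne*$ in $P_{\nu,t}$ has
modulus at most $M_j\ell_\alpha(w_j,\xi w_j)$. The factor of the target has
modulus at most $CM_*\le CnM_*\ell_\alpha(w_*,\xi w_*)$. Thus
$|e^{sQ_0}P_{\nu,t}(s)|\le Cn\Lambda L_\alpha(\xi)$, and
$L_\alpha(\xi)\le CL(\xi)$ by~\eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
With probability $1-e^{-\Omega(n)}$, the vector $w$ is typical, all weights are
at most $\eta n$, and $Z\le e^{\eta n}$. In that case Lemma~\ref{lem:envelope}
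and~\eqref{eq:Lambda} give
\[ |\cR(u)|\le C\Lambda(1+Z)e^{\sigma_0u}\le Ce^{-(\kappa-(2+\sigma_0)\eta)n}. \]
Choose $\eta$ with $(2+\sigma_0)\eta<\kappa-c$, and apply
Lemmas~\ref{lem:compute} and~\ref{lem:residual}. This covers every agent except
the probe, and the probe is covered by symmetry.
\end{proof}

\subsection{Resonances}
Let $K$ be a constant, to be chosen later, and let $H=e^{\sqrt n}$. A
\emph{resonance} of $w$ is a point $\xi$ of the grid
$\Xi=n^{-2}\Z\cap[n^3,\infty)$ at which $L(\xi)\ge\xi n^{-K}$. Part~(b) rests on
three propositions. The first says that resonances are few, large, and free of
additive relations.

\begin{proposition} \label{pro:structure}
There are constants $\delta,H_0>0$ such that for all constants $k$ and $K$, the
following holds whp.
\begin{itemize}
\item[(i)] There are at most $n^{K+8}$ resonances, and they all lie in
$[e^{\delta n},3^n]$.
\item[(ii)] Every tuple of at most $k$ resonances whose mutual distances are at
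least $H_0$ is $H$-free.
\end{itemize}
\end{proposition}

The second says that $\Lambda$ is the true size of $D_1$, up to polynomial
factors.

\begin{proposition} \label{pro:size}
There are constants $B_1,K_1$ such that, if the target is the agent of any
prescribed rank among $w_1,\ldots,w_n$, then whp
$\int_{-B_1}^{B_1}D_1(Q_0+x)^2\,dx\ge\Lambda^2n^{-2K_1}$.
\end{proposition}

The third says that efficient tests are uncorrelated with resonances and with
their combinations. It is the only place where Assumption~L is used.

\begin{proposition} \label{pro:blind}
Suppose that Assumption~L holds. Fix constants $A,B,K,r$ and a vector
$a\in(\R\setminus\{0\})^r$. For each $n$, let $\mathcal G$ be a collection of
$n^{O(1)}$ circuits $g(w,u)\in\{0,1\}$ of size $n^{O(1)}$. Then whp
\[ \Bigl|\int_0^Bg(w,u)\,e^{\ii(a\cdot\xi)u}\,du\Bigr|\le n^{-A} \]
for all $g\in\mathcal G$ and all $H$-free $r$-tuples $\xi$ of resonances of $w$.
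\end{proposition}

By Proposition~\ref{pro:structure}(ii), whp the distance between any two
resonances is either less than $H_0$ or at least $H$. The resonances then form
clusters of diameter less than $H_0$. Let $\xi_1,\ldots,\xi_m$ be the smallest
elements of the clusters. The next lemma shows that each cluster contributes one
slowly modulated wave. It is important that the constant $K_2$ does not depend on
$K$.

\begin{lemma} \label{lem:waves}
Let the target be the agent of a prescribed rank among $w_1,\ldots,w_n$. For all
$B\ge B_1$ and $\epsilon>0$ there is a constant $K_2$ such that for every
$K\ge2K_1+10$, whp we can write
\[
 D_\nu(Q_0+x)=\Re\sum_{c=1}^mb_{\nu c}(x)e^{\ii\xi_cx}+E_\nu(x)\qquad(|x|\le B,\ \nu=0,1),
\]
where $\sum_c(|b_{\nu c}|+|b_{\nu c}'|)\le C\Lambda n^7$ and
$\int_{-B}^BE_\nu^2\le C\Lambda^2n^{8-K}$. Furthermore,
$\sum_c|b_{1c}(x)|^2\ge\Lambda^2n^{-2K_2}$ for all $x\in[-B,B]$ outside a set of
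measure at most $\epsilon$.
\end{lemma}
\begin{proof}
Whp $w$ is typical, $Z\le n^7$, and the conclusions of
Propositions~\ref{pro:structure} and~\ref{pro:size} hold. Define
\[
 b_{\nu c}(x)=\int_\cT\int_{\xi_c}^{\xi_c+H_0+1}A_\nu(t,\xi)\,e^{(\sigma_t+\ii(\xi-\xi_c))x}\,d\xi\,\mu(dt).
\]
These functions are entire. With $C_0=\sigma_0+H_0+1$, we have
$\sum_c(|b_{\nu c}(x)|+|b'_{\nu c}(x)|)\le C\Lambda n^7e^{C_0|x|}$ for all
complex $x$.

If $\xi\ge n^3$ lies outside the intervals $[\xi_c,\xi_c+H_0+1]$, then the grid
point just below it is not a resonance. By~\eqref{eq:lip}, this implies
$z(\xi)\le Cn^{1-K}$. Plancherel's theorem for each $t$, followed by Minkowski's
inequality, gives
\[ \int_{-B}^BE_\nu^2\le C\Lambda^2(n^{1-K}Z+e^{-n})\le C\Lambda^2n^{8-K}. \]

Let $V(x)=\sum_cb_{1c}(x)\overline{b_{1c}(\bar x)}$. This is an entire function,
equal to $\sum_c|b_{1c}|^2$ on the real line. The $\xi_c$ are at least $H$ apart,
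so integrating the cross terms by parts gives
\[
 \int_{-B}^B\Bigl|\sum_cb_{1c}(x)e^{\ii\xi_cx}\Bigr|^2dx=\int_{-B}^BV(x)\,dx+O(\Lambda^2n^{14}/H).
\]
Together with Proposition~\ref{pro:size} and the bound on $E_1$, this shows that
$\max_{[-B,B]}V\ge\Lambda^2n^{-2K_1-1}$.

We have $|V(x)|\le C\Lambda^2n^{14}e^{2C_0|x|}$. By Cauchy's estimates, the
Taylor polynomial of $V$ of degree $N=\lceil\log n\rceil$ approximates $V$ on
$[-B,B]$ to within $C\Lambda^2n^{14}(C/N)^N=\Lambda^2n^{-\omega(1)}$. The Remez
inequality states that a polynomial of degree $N$ which is bounded by $v$ on a
subset of $[-B,B]$ of measure $\epsilon$ is bounded by $v(8B/\epsilon)^N$ on all
of $[-B,B]$. Since $(8B/\epsilon)^N$ is polynomial in $n$, the last claim follows
with $K_2$ depending only on $K_1$, $B$ and $\epsilon$.
\end{proof}

\subsection{From resonances to hardness}
We need one more fact: a sum of waves cannot concentrate if every few of them are
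nearly independent.

\begin{lemma} \label{lem:anti}
Let $\mathcal O$ be a set of one or two nonzero reals with distinct absolute
values. For every $\epsilon>0$ there is an integer $k$ with the following
property. Let $U$ be a real random variable, let $\xi\in\R^m$, and let
\[
 Y=\Re\sum_{c=1}^m\sum_{\omega\in\mathcal O}\beta_{c\omega}e^{\ii\omega\xi_cU},\qquad
 \sum_{c,\omega}|\beta_{c\omega}|^2=1.
\]
Suppose that $|\Ex e^{\ii(a\cdot\xi)U}|\le(2m)^{-k}$ for every nonzero
$a\in\R^m$ having at most $k$ nonzero entries, each of the form
$\sum_\omega n_\omega\omega$ with integers $|n_\omega|\le k$. Then
$\Pr[Y\in I]\le\epsilon$ for every interval $I$ of length $1/k$.
\end{lemma}
\begin{proof}
Let $\mathbb G$ be the closure of $\{(\omega y)_{\omega\in\mathcal O}:y\in\R\}$
in $\T^{\mathcal O}$. It is a torus. Let $\vartheta_1,\ldots,\vartheta_m$ be
independent uniform points of $\mathbb G$, and put
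$Y_c'=\Re\sum_\omega\beta_{c\omega}e^{\ii\vartheta_{c\omega}}$ and
$Y'=\sum_cY'_c$. The character $\exp(\ii\sum_\omega n_\omega\vartheta_{c\omega})$
has mean $1$ if $\sum_\omega n_\omega\omega=0$, and mean $0$ otherwise. Expanding
powers, we see that the first $k$ moments of $Y$ and $Y'$ differ by at most
$(\sum|\beta_{c\omega}|)^k(2m)^{-k}\le2^{-k/2}$.

Each $Y'_c$ has mean zero and variance
$v_c=\frac12\sum_\omega|\beta_{c\omega}|^2$, and $|Y'_c|\le2\sqrt{v_c}$. By
Hoeffding's inequality, $Y'$ is subgaussian, uniformly in $m$ and $\beta$. We
claim that $\sup_{|I|=\tau}\Pr[Y'\in I]\to0$ as $\tau\to0$, again uniformly. Fix
a small $v>0$. If all $v_c$ are at most $v$, the Berry--Esseen theorem bounds the
probability by $O(\sqrt v+\tau)$. If some $v_c$ exceeds $v$, condition on the
other summands. The variable $Y'_c/\sqrt{v_c}$ belongs to a compact family of
nonconstant real-analytic functions on $\mathbb G$. None of these has an atom, so
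by compactness their mass on short intervals is uniformly small. This proves the
claim.

Suppose that the lemma fails, and take a counterexample for each $k$. Along a
subsequence, $Y'$ converges in law, together with all its moments, to a
subgaussian variable without atoms. This limit is determined by its moments, so
$Y$ converges to it as well. Hence the largest mass of $Y$ on an interval of
length $1/k$ tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eta<c-\kappa$. Let $\Delta(w,u)$ be the output of the given circuit, minus
the output of our algorithm for the agent of rank $i$. This function has circuits
of polynomial size. The agent of rank $i$ is the probe with probability
$1/(n+1)$. Otherwise it has rank $i$ or $i-1$ among $w_1,\ldots,w_n$. By
Lemmas~\ref{lem:compute} and~\ref{lem:residual}, it is enough to show that
$\Pr[|\Delta(w,u)-\cR(u)|\le2e^{-cn}]\to0$ for each of these two choices of
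target. The weight $u$ is independent of $w$ and has a bounded density. So it
suffices to prove that for all $B\ge B_1$ and $\epsilon>0$, whp the set
\[ \mathcal H=\{u\in[0,B]:|\Delta(w,u)-\cR(u)|\le2e^{-cn}\} \]
has measure at most $\epsilon/(1-q_0)+\epsilon B+o(1)$.

\emph{The form of the residual.} If $q_0=0$, then the first term
of~\eqref{eq:residual} does not depend on $u$. If $q_0=1/2$, then the two terms
are equal. Indeed, $Q_0=W/2$ in this case, and passing to complementary
coalitions gives $G_0(x)=G_1(W-x)$ almost everywhere, whence $D_0(x)=D_1(W-x)$.
In these two cases let $\mathcal O=\{q_0-1\}$. Otherwise let
$\mathcal O=\{q_0-1,q_0\}$.

Take $k$ from Lemma~\ref{lem:anti} and $K_2$ from Lemma~\ref{lem:waves}. Set
\[ K_3=K_2+1,\qquad K=2\max(K_1,K_3)+10,\qquad \tau=\Lambda n^{-K_3}. \]
By~\eqref{eq:Lambda}, whp $2e^{-cn}\le\tau$. Partition $[0,B]$ into
$\lceil Bn^{K_3+8}\rceil$ equal intervals. Call an interval $J$ \emph{good} if it
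contains a point $u_J$ with
$\sum_c|b_{1c}((q_0-1)u_J)|^2\ge\Lambda^2n^{-2K_2}$. The other intervals have
total length at most $\epsilon/(1-q_0)$. On a good interval, freeze the
amplitudes $b_{\nu c}$ at $u_J$. By Lemma~\ref{lem:waves}, this gives
\begin{equation} \label{eq:local}
 \cR(u)=r_J+s_JY_J(u)+E(u)+O(\tau)\qquad(u\in J).
\end{equation}
Here $r_J$ and $s_J\ge n\tau$ do not depend on $u$, the function $Y_J$ has the
form in Lemma~\ref{lem:anti}, and $\int_0^BE^2\le C\Lambda^2n^{8-K}$. In
particular, $|E(u)|\le\tau$ outside a set of measure $o(1)$.

\emph{Conditioning on the output.} Consider the sets
\[ \mathcal U(J,b,l)=\{u\in J:\lfloor2^b\Delta(w,u)\rfloor=l\} \]
for integers $0\le b\le n^2$ and $|l|\le n^{K_3+8}$. Their indicators form a
collection $\mathcal G$ as in Proposition~\ref{pro:blind}. Given $w$, choose $b$
with $\tau\le2^{-b}<2\tau$. Since $|\cR|\le C\Lambda n^7$ on $[0,B]$, the
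$O(n^{2K_3+16})$ disjoint sets with this value of $b$ cover $\mathcal H$. Discard
those of measure less than $n^{-2K_3-17}$. Their total measure is $o(1)$.

Let $\mathcal U$ be a remaining set inside a good interval $J$, and let $U$ be
uniform on $\mathcal U$. By Proposition~\ref{pro:structure}, $m\le n^{K+8}$, and
every tuple of at most $k$ distinct $\xi_c$ is $H$-free. Apply
Proposition~\ref{pro:blind} with $A=2K_3+17+k(K+9)$ to the finitely many
coefficient vectors that occur in Lemma~\ref{lem:anti}. It shows that whp the
hypothesis of that lemma holds for all these sets $\mathcal U$ at once.

If $u\in\mathcal U\cap\mathcal H$ and $|E(u)|\le\tau$, then
by~\eqref{eq:local} the value $Y_J(u)$ lies in an interval of length
$O(\tau/s_J)=O(1/n)$ that does not depend on $u$. By Lemma~\ref{lem:anti}, such
$u$ form at most an $\epsilon$ fraction of $\mathcal U$. Summing over
$\mathcal U$ gives the required bound on the measure of $\mathcal H$.
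\end{proof}

\section{Proving Proposition~\ref{pro:structure}} \label{sec:structure}
A resonance is an event on which the weights look as though they were drawn from
the density $f(y)\ell_\alpha(y,\xi y)$. We first show that these densities are
far from $f$ and far from each other.

\begin{lemma} \label{lem:gap}
There are constants $\gamma,H_0>0$ such that for large $n$, all
$\alpha,\alpha'\in\cK$, all $\xi\ge n^3$ and all $\xi'\ge\xi+H_0$,
\[
 \Ex|\ell_\alpha(X,\xi X)-1|\ge\gamma,\qquad
 \Ex|\ell_\alpha(X,\xi X)-\ell_{\alpha'}(X,\xi'X)|\ge\gamma.
\]
\end{lemma}
\begin{proof}
We test all three functions against $e^{-\ii\xi X}$. The function
$\ell_\alpha(y,\cdot)$ is even and strictly decreasing on $[0,\pi]$, so its first
Fourier coefficient is positive. This coefficient does not depend on $n$. By
compactness of $\cK$, there is $\gamma>0$ with
$\Ex[\ell_\alpha(X,\Theta)e^{-\ii\Theta}]\ge3\gamma$ for all $\alpha$.
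Lemma~\ref{lem:equi} then gives
$|\Ex[\ell_\alpha(X,\xi X)e^{-\ii\xi X}]|\ge2\gamma$. The first claim follows,
since $\Ex e^{-\ii\xi X}=o(1)$.

For the second claim, replace $\ell_{\alpha'}$ by a Fej\'er mean of a constant
degree $N$ that approximates it to within $\gamma/2$. For large $n$ we have
$|a\xi'-\xi|\ge H_0$ for every integer $a$. As in the proof of
Lemma~\ref{lem:equi}, we obtain
$|\Ex[\ell_{\alpha'}(X,\xi'X)e^{-\ii\xi X}]|\le\gamma/2+O(N/H_0)$. This is at
most $\gamma$ when $H_0$ is large.
\end{proof}

\paragraph{Part (i)} Since $L\le2^n$, all resonances are at most $3^n$.
By~\eqref{eq:EZ} and Markov's inequality, their expected number is at most
$\sum_{\xi\in\Xi,\,\xi\le3^n}Cn^{K+4}/\xi=O(n^{K+7})$. So whp there are at most
$n^{K+8}$ of them.

For $x,x'\in[0,2]$ we have
\begin{equation} \label{eq:hellinger}
 \sqrt{xx'}\le\tfrac12(x+x')-\tfrac1{16}(x-x')^2.
\end{equation}
With Lemma~\ref{lem:gap} this gives
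$\Ex\sqrt{\ell_\alpha(X,\xi X)}\le e^{-2\delta}$ for some constant $\delta>0$.
Hence a given $\xi\in\Xi$ is a resonance with probability at most
$n^{K/2}\sum_{\alpha\in\cK'}\Ex\sqrt{L_\alpha(\xi)}\le n^{O(1)}e^{-2\delta n}$. A
union bound excludes resonances below $e^{\delta n}$.

\paragraph{Part (ii)} Suppose that (i) holds and (ii) fails. Take a smallest
offending tuple $\xi_1>\cdots>\xi_r$. Then $2\le r\le k$, and all proper
subtuples are $H$-free. We bound the probability that a fixed tuple of grid
points with these properties consists of resonances.

Fix $\alpha_1,\ldots,\alpha_r\in\cK'$. Write $\ell_i=\ell_{\alpha_i}(X,\xi_iX)$
and $\Pi=\prod_{i\ge3}\ell_i$. By Lemma~\ref{lem:equi}, both $\Ex[\ell_1\Pi]$ and
$\Ex[\ell_2\Pi]$ equal $1+o(1)$. We have $\ell_i\ge|\cos(\xi_iX/2)|$, and
$\xi_iX$ is asymptotically uniform on $\T$. So there is a constant $\gamma'>0$,
depending on $k$, with $\Pr[\Pi<\gamma']\le\gamma/4$. Lemma~\ref{lem:gap} now
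gives $\Ex[|\ell_1-\ell_2|\one[\Pi\ge\gamma']]\ge\gamma/2$, and therefore
$\Ex[(\ell_1-\ell_2)^2\Pi]\ge\gamma'\gamma^2/4$. By~\eqref{eq:hellinger},
\[ \Ex\bigl[\sqrt{\ell_1\ell_2}\,\Pi\bigr]\le e^{-\delta'} \]
for a constant $\delta'>0$. Apply Markov's inequality to
$\sqrt{L_{\alpha_1}(\xi_1)L_{\alpha_2}(\xi_2)}\prod_{i\ge3}L_{\alpha_i}(\xi_i)$,
and sum over the $\alpha_i$. The probability that all the $\xi_i$ are resonances
is at most
\[
 \frac{n^{O(1)}e^{-\delta'n}}{\sqrt{\xi_1\xi_2}\,\xi_3\cdots\xi_r}\le
 \frac{n^{O(1)}e^{-\delta'n}}{\xi_2\xi_3\cdots\xi_r}.
\]
The tuple satisfies a relation $|a\cdot\xi|<H$ with $0<\|a\|_\infty\le H$, and
$a_1\ne0$ by minimality. Thus $\xi_2,\ldots,\xi_r$ leave only
$O(n^2H^{r+1})=e^{O(\sqrt n)}$ choices for $\xi_1$. The sum of
$1/(\xi_2\cdots\xi_r)$ over grid points below $3^n$ is $n^{O(1)}$. The total
probability is therefore $o(1)$. \qed

\section{Proving Proposition~\ref{pro:size}} \label{sec:size}
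We exhibit one large Fourier coefficient of $D_1$ near $Q_0$. To do so, we first
treat the phases $\xi w_j$ as independent variables and find a set of phases on
which the coefficient is large. We then show that some frequency realizes these
phases.

Let $\chi(x)=\exp(-1/(1-x^2/B_1^2))$ for $|x|<B_1$, and $\chi(x)=0$ otherwise.
The constant $B_1$ is chosen in Step~1. We use the standard estimate
$|\hat\chi(\sigma+\ii\zeta)|\le Ce^{-\sqrt{|\zeta|}/C}$ for
$|\sigma|\le\sigma_0$, where $\hat\chi(s)=\int\chi(x)e^{-sx}\,dx$. For a weight
vector $y$ and phases $\theta\in\T^n$, define
\[
 \Gamma(y,\theta)=\sum_{S\subseteq[n]\setminus\{*\}}p_{|S|+1}\,e^{\ii\theta(S)}
 \Bigl(\chi\bigl(Q_0-y(S)\bigr)-e^{\ii\theta_*}\chi\bigl(Q_0-y(S)-y_*\bigr)\Bigr),
\]
where $Q_0=Q_0(y)$. Then
$\Gamma(w,\xi w)=\int\chi(Q_0-x)e^{\ii\xi x}\,dG_1(x)$.

Call a weight vector \emph{regular} if it is typical, its entries are at most
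$C\log n$, their cubes sum to at most $Cn$, and at least half of them lie in
$[1/C,C]$. For a suitable $C$, the vector $w$ is regular whp.

Let $\rho=n^{-A_1}$, where the integer $A_1\ge8$ is chosen in Step~2. Partition
$[0,\infty)$ into intervals of length $\rho$, and hence $[0,\infty)^n$ into
cubes. Averaging $f$ over each interval changes the law of $w$ by $O(n\rho)$ in
total variation. So we may assume that $w$ is uniform within its cube. Whp the
cube contains a regular point $v$, and its $n$ defining intervals are distinct,
so that it determines the target. We fix such a cube and such a point $v$.
Throughout the cube $\Lambda(w)=(1+o(1))\Lambda(v)$. Below, $\Lambda$ and
$\sigma_t$ refer to $v$.

\paragraph{Step 1: the mean over the phases} Let $t$ attain the maximum that
defines $\Lambda$, and let $\sigma=\sigma_t$. Let $M_j$ and $\psi_j$ be as in
Lemma~\ref{lem:M}, for $(a,b)=(1-t,te^{-\sigma v_j})$ and the phase $\Theta_j$.
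Put $\varpi_j=te^{-\sigma v_j}\partial_bM_j/M_j$. Homogeneity gives
$1-\varpi_j=(1-t)\partial_aM_j/M_j$, so $0<\varpi_j<1$. Since $\sigma$ minimizes
$\Psi_v(t,\cdot)$, we have $\sum_j\varpi_jv_j=Q_0$.

We correlate $\Gamma$ with $\prod_{j\ne*}\psi_j$, which has modulus one. The
terms containing $e^{\ii\Theta_*}$ average to zero, and all other terms become
nonnegative:
\[
 \Ex|\Gamma(v,\Theta)|\ge\sum_{S}p_{|S|+1}\,\chi(Q_0-v(S))\prod_{j\in S}\partial_bM_j\prod_{j\notin S\cup\{*\}}\partial_aM_j.
\]
For both indices, $p_k\ge t^k(1-t)^{n-k}/(n+1)$. Let $\Sigma$ be the weight of a
random coalition that contains each $j\ne*$ independently with probability
$\varpi_j$. Then
\[
 \Ex|\Gamma(v,\Theta)|\ge\frac{t\,\Lambda}{(n+1)M_*}\,\Ex\bigl[\chi(Q_0-\Sigma)\,e^{\sigma(\Sigma-Q_0)}\bigr].
\]
By regularity, $\Ex\Sigma=Q_0-O(\log n)$, the variance of $\Sigma$ is of order
$n$, and the third moments of its summands add up to $O(n)$. The Berry--Esseen
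theorem gives $\Pr[|\Sigma-Q_0|\le B_1/2]\ge n^{-1/2}$ when $B_1$ is a large
enough constant. Also $M_*\le e^{\sigma_0v_*}=n^{O(1)}$. Hence there is a
constant $A_0$, independent of $A_1$, such that
\begin{equation} \label{eq:mean}
 \Ex|\Gamma(v,\Theta)|\ge2\Lambda n^{-A_0}.
\end{equation}

\paragraph{Step 2: stability} Partition $\T^n$ into boxes of side $2\pi\rho$. Let
$\underline\Gamma(\theta)$ be the infimum of $|\Gamma(y,\theta')|$ over all $y$
in our cube and all $\theta'$ in the box containing $\theta$. Laplace inversion
of $\chi$ along the line $s=\sigma_t+\ii\zeta$ gives
\[
 \Gamma(y,\theta)=\frac1{2\pi}\iint t\,\hat\chi(s)\,e^{sQ_0(y)}\,(1-e^{-sy_*+\ii\theta_*})
 \prod_{j\ne*}(1-t+te^{-sy_j+\ii\theta_j})\,d\zeta\,\mu(dt).
\]
By~\eqref{eq:outside}, the values $t\notin\cT$ contribute $O(e^{-n}\Lambda)$. So
does the range $|\zeta|>\rho^{-1/2}\ge n^4$, by the decay of $\hat\chi$.

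Consider the remaining $(t,\zeta)$, and write $M_j=M(1-t,te^{-\sigma_tv_j})$.
Passing from $(v,\theta)$ to $(y,\theta')$ multiplies $e^{sQ_0}$ by
$1+O(n\sqrt\rho)$, and changes the factor $\phi_j$ of agent $j$ by at most
$C\sqrt\rho M_j$. The product of these factors therefore changes by at most
\[ \prod_j(|\phi_j|+C\sqrt\rho M_j)-\prod_j|\phi_j|. \]
For uniform $\theta$ the $\phi_j$ are independent, $\Ex|\phi_j|=M_j$ for
$j\ne*$, and $|\phi_*|\le CM_*$. So the displayed quantity has mean
$O(n\sqrt\rho)\prod_jM_j$. As $e^{\sigma_tQ_0}\prod_jM_j\le\Lambda$, we obtain
$\Ex\underline\Gamma(\Theta)\ge\Ex|\Gamma(v,\Theta)|-O(n\sqrt\rho\,\Lambda)$.
Taking $A_1\ge2A_0+4$ and using~\eqref{eq:mean}, we conclude that
$\Ex\underline\Gamma(\Theta)\ge\Lambda n^{-A_0}$.

Now $\underline\Gamma\le2\le\Lambda e^{Cn}$, so
$\int_0^{e^{Cn}}\Pr[\underline\Gamma(\Theta)\ge R\Lambda]\,dR\ge n^{-A_0}$. It
follows that for some $R\in[n^{-A_0-1},e^{Cn}]$, the set
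$\mathcal E=\{\underline\Gamma\ge R\Lambda\}$ has probability
$p\ge n^{-A_0-2}/R$. This set is a union of boxes.

\paragraph{Step 3: realizing the phases} Sandwich the indicators of arcs between
Lipschitz functions, and apply Lemma~\ref{lem:equi} to a uniform variable on an
interval of length $\rho$. This yields a number $H_1=n^{O(1)}$, $H_1\ge n^{20}$,
with the following property. For $r\le2$ and every $H_1$-free $\xi\in\R^r$, the
point $\xi w_j$ falls in any given product of $r$ arcs of length $2\pi\rho$ with
probability $(1+O(n^{-2}))\rho^r$. Multiplying over $j$ and summing over boxes,
we find that
\[
 \Pr[\xi w\in\mathcal E]=(1+O(1/n))p,\qquad
 \Pr[\xi w\in\mathcal E\text{ and }\xi'w\in\mathcal E]=(1+O(1/n))p^2,
\]
the first whenever $\xi\ge H_1$, and the second whenever $(\xi,\xi')$ is
$H_1$-free.

Let $N=\lceil Rn^{A_0+3}H_1^3\rceil$, so that $Np\ge nH_1^3$. Let $\mathcal N$
count the integers $\xi\in[N,2N)$ with $\xi w\in\mathcal E$. Each integer in this
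range belongs to $O(H_1^3)$ pairs that are not $H_1$-free. Hence
$\Ex\mathcal N\sim Np$ and
$\Ex\mathcal N^2\le(1+o(1))(Np)^2+O(H_1^3Np)$. By Chebyshev's inequality,
$\mathcal N>0$ whp. Thus whp there is $\xi\in[n^{20},e^{Cn}]$ with
\begin{equation} \label{eq:large}
 |\Gamma(w,\xi w)|\ge R\Lambda\ge\xi\Lambda n^{-O(1)}.
\end{equation}

\paragraph{Step 4: returning to $D_1$} Let $g(x)=\chi(Q_0-x)e^{\ii\xi x}$. The
operator $\cF$ is convolution with an even kernel, so
$\int g\,dD_1=\int\cF g\,dG_1$. For real $\zeta$ we have $0\le F(\ii\zeta)\le1$,
and $1-F(\ii\zeta)\le n^{-n}$ when $|\zeta-\xi|\le\xi/2$. The Fourier transform
of $g$ has $L^1$ norm at most $e^{-n^2}$ outside that range. Hence
$\|\cF g-g\|_\infty=O(n^{-n})$, and so
\[ -\int g'(x)D_1(x)\,dx=\int g\,dD_1=\Gamma(w,\xi w)+O(n^{-n}). \]
The function $g'$ is bounded by $C\xi$ and supported within distance $B_1$ of
$Q_0$. The proposition follows from~\eqref{eq:large} and the Cauchy--Schwarz
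inequality. \qed

\section{Proving Proposition~\ref{pro:blind}} \label{sec:reduction}
The idea is that a resonance which occurs by chance is, up to polynomial factors,
as likely to have been planted. We plant $r$ of them. The reduction knows $r-1$
of the frequencies, and the remaining one comes from Regev's oracle.

Write $\hat g_w(\zeta)=\int_0^Bg(w,u)e^{\ii\zeta u}\,du$. Let $\mathcal Y$ be the
set of $(H/2)$-free tuples in $[e^{\delta n},4^n]^r$. For $g\in\mathcal G$ and
$\alpha=(\alpha_1,\ldots,\alpha_r)\in(\cK')^r$, define
\[
 I_{g,\alpha}(w)=\int_{\mathcal Y}|\hat g_w(a\cdot\xi)|^2\prod_{i=1}^r\frac{L_{\alpha_i}(\xi_i)}{\xi_i}\,d\xi.
\]

\begin{lemma} \label{lem:reduction}
Under Assumption~L, $\max_{g,\alpha}\Ex I_{g,\alpha}=n^{-\omega(1)}$.
\end{lemma}

The proposition follows from the lemma. Suppose that $w$ is typical, and that the
conclusion fails for a circuit $g$ and a tuple $\xi$. Choose $\alpha_i\in\cK'$
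with $L_{\alpha_i}(\xi_i)\ge\xi_in^{-K}$. We may assume $A\ge0$. Every
$\xi'\in\xi+[0,n^{-A-3}]^r$ belongs to $\mathcal Y$, and satisfies
$|\hat g_w(a\cdot\xi')|\ge n^{-A}/2$. By~\eqref{eq:lip}, it also satisfies
$L_{\alpha_i}(\xi'_i)/\xi'_i\ge n^{-K}/2$. Hence
$\sum_{g,\alpha}I_{g,\alpha}(w)\ge n^{-O(1)}$. This sum has polynomially many
terms, so by the lemma and Markov's inequality, that event has probability
$o(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Suppose that for infinitely many $n$, some $g$ and $\alpha$ have
$\Ex I_{g,\alpha}\ge n^{-O(1)}$. Let $\mathcal P_\xi$ be the distribution with
density proportional to $f(y)\prod_i\ell_{\alpha_i}(y,\xi_iy)$. For
$\xi\in\mathcal Y$, Lemma~\ref{lem:equi} shows that the normalizing constant is
$1+O(1/n)$, so its $n$th power is bounded. The measure $\prod_id\xi_i/\xi_i$
gives $[e^{\delta n},4^n]^r$ mass $O(n^r)$. By averaging, there are
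$\xi_2,\ldots,\xi_r$ and $R$ in $[e^{\delta n},4^n]$ such that, for $\xi_1$
uniform in $[R,2R]$,
\begin{equation} \label{eq:planted}
 \Ex_{\xi_1}\Bigl[\one[\xi\in\mathcal Y]\;\Ex_{w\sim\mathcal P_\xi^n}|\hat g_w(a\cdot\xi)|^2\Bigr]\ge n^{-A_2},
\end{equation}
where $A_2>0$ is a constant. We hard-wire $g,\alpha,a,R,\xi_2,\ldots,\xi_r$ into
a distinguisher.

Let $d=\lfloor n^{1/3}\rfloor$ and $\epsilon=n^{-A_2-2}$. Choose a constant $b$
so large that every $\beta<4d^{1-2b}$ satisfies $\sqrt\beta\le\epsilon/n$. The
oracle produces samples either from the uniform distribution, or from
$T_{h,\beta}$ with such a $\beta$ and with $h\le2^{c_0d^2}=e^{o(n)}$.

\emph{Scaling.} The distinguisher picks $\tilde h$ uniformly among the
$O(d^2/\epsilon)$ powers of $1+\epsilon$ in $[1,2^{c_0d^2}]$. It then picks
$\lambda$ uniformly in $[R/(4\pi\tilde h),2R/(\pi\tilde h)]$. Note that
$\lambda=e^{\Omega(n)}$. In the wavy case, call the guess \emph{correct} if
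$\tilde h\le h<(1+\epsilon)\tilde h$, and define $\xi_1=2\pi\lambda h$. Given a
correct guess, $\xi_1$ is uniform on an interval of length $O(R)$ that contains
$[R,2R]$.

\emph{Labelled samples.} Let $Y$ be either $X$ or a uniform variable on a fixed
interval. A \emph{labelled sample} of $Y$ is produced as follows. Draw $y_0$ from
a hard-wired histogram with polynomially many bins that is within total variation
distance $\epsilon$ of $Y$. Draw $x$ from the oracle, and draw $v$ uniformly from
$[0,1)$. With braces denoting the fractional part, output
\[
 y=\frac{\lfloor\lambda y_0\rfloor+\{x+v/\tilde h\}}\lambda,\qquad\theta=2\pi v.
\]
If the oracle is uniform, then $\theta$ is uniform and independent of $y$.

Suppose that the oracle is wavy and the guess is correct. The density of $x$ has
period $1/h$, and $v/\tilde h$ is within distance $\epsilon$ of the uniform
distribution on $[0,1/h)$. So $\{x+v/\tilde h\}$ is within distance $\epsilon$ of
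uniform. As the density of $Y$ has bounded variation, the law of $y$ is within
$O(\epsilon)$ of the law of $Y$. Moreover,
$\xi_1y\equiv2\pi(hx+vh/\tilde h)\pmod{2\pi}$. Except with exponentially small
probability, $hx$ is within $\epsilon$ of an integer, and then $\theta$ is within
$O(\epsilon)$ of $\xi_1y$ on $\T$.

\emph{Planting.} To generate each of $w_1,\ldots,w_n$, draw labelled samples
$(y,\theta)$ of $X$ until one is accepted. A sample is accepted with probability
\[ 2^{-r}\,\ell_{\alpha_1}(y,\theta)\prod_{i\ge2}\ell_{\alpha_i}(y,\xi_iy), \]
computed to within $\epsilon$, and the $n$th attempt is always accepted. Suppose
that the oracle is wavy, the guess is correct, and $\xi\in\mathcal Y$. Then the
acceptance rate is $2^{-r}+o(1)$, and the law of $w$ is within $O(n\epsilon)$ of
$\mathcal P_\xi^n$.

\emph{Testing.} Draw a labelled sample $(y,\theta)$ of the uniform distribution
between $0$ and $a_1B$. Put $u=y/a_1$, and compute
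\[ \Upsilon=g(w,u)\exp\Bigl(\ii\theta+\ii\sum_{i\ge2}a_i\xi_iu\Bigr), \]
taking $g=0$ when $u\notin[0,B]$. Repeat with a fresh sample and the same $w$ to
obtain $\Upsilon'$. Accept with probability
$\frac12(1+\Re\,\Upsilon\overline{\Upsilon'})$.

Given $(\tilde h,\lambda,w)$, the variables $\Upsilon$ and $\Upsilon'$ are
independent and identically distributed. The acceptance probability is therefore
\[ \tfrac12+\tfrac12\,\Ex\bigl|\Ex[\Upsilon\mid\tilde h,\lambda,w]\bigr|^2. \]
For the uniform oracle the inner expectation vanishes. For a wavy oracle every
guess contributes a nonnegative amount, and for the correct guess the inner
expectation equals $\hat g_w(a\cdot\xi)/B+O(\epsilon)$. By~\eqref{eq:planted},
the advantage is at least
\[ \frac{\epsilon}{Cd^2}\bigl(n^{-A_2}-Cn\epsilon\bigr)=d^{-O(1)}. \]
This bound holds for every $h$ and $\beta$ in the stated ranges. Regev's theorem
now solves $d^b$-uSVP for infinitely many $d$, contrary to Assumption~L.
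\end{proof}

\section{Conclusions} \label{sec:conclusions}
For admissible i.i.d.\ weights and a fixed relative quota, we have shown that
Shapley values and Banzhaf indices can be computed efficiently up to an explicit
exponential accuracy. Under Assumption~L this exponent is the best possible, and
efficient algorithms improve on it only with vanishing probability.

Several questions remain. First, our bound on the success probability is $o(1)$,
because the proof controls only a bounded number of resonances at a time. Is the
success probability smaller than every inverse polynomial? Second, our weights
are real numbers, whereas integer weights with $O(\log n)$ bits can be handled
exactly by dynamic programming. How does the attainable accuracy depend on the
number of bits in between? Third, admissible weights have light tails. What is
the right accuracy when a few agents hold a constant fraction of the total
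weight?

\end{document}
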